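# The worst-case value of control information

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that navigates a maze can trade travel time against control information, the relative entropy between its policy and a random walk. We ask how poor this tradeoff can be when the maze is an arbitrary graph on $n$ vertices and each command is obeyed with probability $p$. For $p>3-2\sqrt2$ the answer is an inverse-square law. With $I$ nats, where $1\ll I\ll n$, the worst expected travel time is asymptotic to $c_*n^3/(p^4I^2)$, for an explicit constant $c_*=0.0334\ldots$ Necklaces of cliques attain this bound. The threshold on $p$ is sharp: below it, the law holds only up to a sublinear budget and then gives way to a slower power law, whose exponent we determine. As a consequence we obtain tight bounds on the lower tail of hitting times for the simple random walk.

## 1 Introduction

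Rubin, Shamir and Tishby [9] charge a policy for its *control information*, the divergence of its actions from a default policy, accumulated until a goal is reached. The best value available at each budget traces a *value-information curve*. They computed this curve for a navigation task and found that a large saving in information can cost little value.

An example cannot tell us how much of this is guaranteed. Suppose we know only that a maze has $n$ cells and that every passage can be used in both directions. How short a journey do $I$ nats always buy, and which mazes give the least in return?

We show that, when commands are sufficiently reliable, doubling the budget divides the worst travel time by four, and we find the leading constant. The worst maze depends on the budget: it is a corridor interrupted by cliques, whose number is proportional to $I$. Noise at first only reduces the worth of each nat by a factor $p^2$. Below $p=3-2\sqrt2$ it changes the shape of the curve, and a different family of mazes becomes the worst one for large budgets.

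Section 2 defines the model and Section 3 gives the results. Section 4 constructs the extremal mazes and compares them with grid worlds. Section 5 applies the results to the uncontrolled walk. The upper bound is proved in the appendix.

Earlier extremal results concern the two ends of the curve. At $I=0$ the agent performs a simple random walk. Its hitting times are $O(n^3)$ [1], and Brightwell and Winkler [6] found the maximum, $(4/27+o(1))n^3$, attained by a clique with a path attached. At $I=\infty$ the model is the biased walk of Azar et al. [3]. Haslegrave, Sauerwald and Sylvester [8] bounded its hitting times in terms of the mixing time. Bukh and Dubroff [7] gave layered graphs on which every controller needs $\Omega(n^{2-100p})$ steps, and our second family of examples is also of this layered kind. For $p=1$ the intermediate policies come from a linear equation [9, 12] and are known as randomized shortest paths [10]. The cubic scale in our bounds also appears in the theorem of Barnes and Feige [4] that a random walk visits $N$ distinct vertices in expected time $O(N^3)$, which does not address a prescribed goal. We know of no earlier determination of the worst case between the two ends, even up to constants and for $p=1$.

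## 2 Preliminaries

This section describes the navigation task and the facts about its free-energy that we need.

Logarithms are natural. The parameter $p$ is fixed throughout. Positive constants $c,C$ may depend on $p$ and on other fixed parameters, but never on the maze, on $n$, on $I$ or on $\beta$. We write $\asymp$ for equality up to such constants.

### *2.1 Mazes*

A *maze* is a connected simple graph on $n\ge2$ vertices with an absorbing goal $g$. At a vertex $v\ne g$ of degree $d_v$, the agent names a neighbor. With probability $p\in(0,1]$ it moves there, and otherwise it moves to a uniformly random neighbor. Each step has reward $-1$. The default policy is uniform, so it produces the simple random walk for every $p$.

A stationary policy $\pi$ is *proper* if it reaches $g$ almost surely from every vertex. Let $\tau$ be the arrival time. The travel time (minus the value) and the control information from a start $s$ are

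$$T_\pi(s)=\mathbb E_s[\tau],\qquad I_\pi(s)=\mathbb E_s\Big[\sum_{t<\tau}\log\big(d_{s_t}\pi_{s_t}(a_t)\big)\Big].$$

Let $T(s;I)$ be the infimum of $T_\pi(s)$ over proper policies with $I_\pi(s)\le I$. We study the *worst-case curve*

$$T_n(I)=\max T(s;I),$$

where the maximum is over all mazes on $n$ vertices and all starts. If $D$ is the distance from $s$ to $g$, then by [1],

$$T(s;0)\le D\sum_v d_v\le n^3. \tag{1}$$

### *2.2 Free-energy*

For $\beta>0$ the optimal free-energy is $F(s;\beta)=\min_\pi[I_\pi(s)+\beta T_\pi(s)]$. We write $F_n(\beta)$ for its maximum over mazes and starts. Note that $F(s;\beta)/\beta$ is nonincreasing in $\beta$.

As functions of the expected numbers of visits to state-action pairs, $T_\pi$ is linear and $I_\pi$ is convex, and the attainable visit counts form a convex set [2]. The default policy is strictly feasible for every $I>0$. Lagrange duality therefore gives

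$$T(s;I)=\sup_{\beta>0}\frac{F(s;\beta)-I}{\beta},\qquad T_n(I)=\sup_{\beta>0}\frac{F_n(\beta)-I}{\beta}\qquad(I>0). \tag{2}$$

Given a function $f$ on the vertices and a vertex $v$, let $x=f(v)-f(u)$ be the drop of $f$ to a uniformly random neighbor $u$. We denote averages over $u$ by $\langle\cdot\rangle$, and set

$$\mathcal H_v(f)=(1-p)\langle x\rangle+\log\langle e^{px}\rangle=\langle x\rangle+\log\big\langle e^{p(x-\langle x\rangle)}\big\rangle .$$

Improper policies have infinite cost from some start, so Bellman's equation holds ([9, Section 3.1]; see also [5]). In this notation it reads

$$F(g)=0,\qquad \mathcal H_v(F)=\beta\quad(v\ne g). \tag{3}$$

**Lemma.** *If $f(g)=0$ and $\mathcal H_v(f)\le\beta$ for all $v\neq g$, then $f\le F$.*

*Proof.* By the Gibbs variational inequality, the expected drop of $f$ in one step from $v$, under any proper policy, is at most $\mathcal H_v(f)$ plus the information spent at $v$. Summing along the trajectory gives $f(s)\le I_\pi(s)+\beta T_\pi(s)$. ∎

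## 3 Trading time and information

We first bound the free-energy of the worst maze, and then pass to the curve by duality. The constants involved are

$$\kappa=\max_{\gamma>0}\frac{\gamma^3}{4\sinh^2(\gamma/2)}=1.523\ldots,\qquad \Lambda=\Big(\frac{4\kappa}{27p^4}\Big)^{1/3},\qquad c_*=\Big(\frac4{27}\Big)^2\kappa=0.0334\ldots$$

### *3.1 Free-energy bounds*

Call an exponent $\nu\in[\frac12,1)$ *admissible* if

$$\sup_{R>0}\frac{(1-p)R^{1-\nu}}{1+pR}<1. \tag{4}$$

For $\nu=\frac12$ the supremum is $(1-p)/(2\sqrt p)$. Hence $\frac12$ is admissible exactly when $p>p_c:=3-2\sqrt2$. For $p\le p_c$ define

$$\theta=\max_{R>1}\ \frac{1}{\log R}\,\log\frac{(1-p)R}{1+pR}. \tag{5}$$

Then $\frac12\le\theta<1$, with $\theta=\frac12$ only at $p=p_c$, and every $\nu\in(\theta,1)$ is admissible.

**Theorem 1.** *Let $\varepsilon>0$ and let $\nu$ be admissible. There are $\beta_0,c,C>0$ such that the following hold for all $n$.*

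*(a) For $\beta\le\beta_0$, $\;F_n(\beta)\le(1+\varepsilon)\Lambda n\beta^{1/3}+C(\beta n^2)^\nu+1$.*

*(b) For $\beta\le\beta_0$, $\;F_n(\beta)\ge(1-\varepsilon)\Lambda n\beta^{1/3}-C$.*

*(c) If $p\le p_c$, then $F_n(\beta)\ge c(\beta n^2)^\theta$ for $n^{-2}\le\beta\le1$, and $F_n(\beta)\ge c\beta n^{2\theta}$ for all $\beta$.*

Part (a) is proved in the appendix. Parts (b) and (c) come from the examples in Section 4.

### *3.2 The worst-case curve*

**Theorem 2.** *Let $p>p_c$. Uniformly in $I\ge0$,*

$$T_n(I)\asymp\frac{n^3}{(1+I)^2}+n .$$

*Moreover, if $I\to\infty$ and $I/n\to0$, then*

$$T_n(I)=\big(c_*+o(1)\big)\frac{n^3}{p^4I^2}. \tag{6}$$

**Theorem 3.** *Let $p\le p_c$ and $\varepsilon>0$. Uniformly in $I\geq0$ we have $cE_n(I)\le T_n(I)\le Cn^\varepsilon E_n(I)$, where*

$$E_n(I)=\frac{n^3}{(1+I)^2}+\frac{n^2}{(1+I)^{1/\theta-1}}+n^{2\theta}.$$

*The asymptotic formula (6) holds if $I\to\infty$ and $I\le n^{\theta/(3\theta-1)-\varepsilon}$.*

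For $p<p_c$ the curve thus has three regimes. The inverse-square law holds up to $I\approx n^{\theta/(3\theta-1)}$, which is sublinear. A slower power law follows, and the curve levels off at $I\approx n^{2\theta}$. At $p=0.1$, for example, $\theta\approx0.68$, and the decay slows from $I^{-2}$ to about $I^{-0.46}$ near $I=n^{0.65}$.

*Proof of Theorems 2 and 3.* For $a,I>0$ and $0<\nu<1$, differentiation gives

$$\sup_{\beta>0}\frac{a\beta^\nu-I}{\beta}=\nu(1-\nu)^{1/\nu-1}a^{1/\nu}I^{1-1/\nu}. \tag{7}$$

Let $\varepsilon\le\frac14$ and $I\ge1/\varepsilon$. For $\beta\le\beta_0$ we insert Theorem 1(a) into (2), and subtract $(1-2\varepsilon)I$, $\varepsilon I$ and $\varepsilon I$ from its three terms respectively. For $\beta>\beta_0$ we use $F_n(\beta)/\beta\le F_n(\beta_0)/\beta_0\le Cn^{2\nu}$. Since $\frac4{27}\Lambda^3=c_*/p^4$, Eq. (7) yields

$$T_n(I)\le\frac{(1+\varepsilon)^3}{(1-2\varepsilon)^2}\,\frac{c_*n^3}{p^4I^2}+C\big(n^2I^{1-1/\nu}+n^{2\nu}\big). \tag{8}$$

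The last term is $o(n^3/I^2)$ when $I=o(n^{\nu/(3\nu-1)})$. Bounded values of $I$ are covered by (1).

For $p>p_c$, take $\nu=\frac12$ and note that $n^2/I\le n^3/I^2+n$. For $p\le p_c$, take $\nu$ close to $\theta$, and note that $n^2I^{1-1/\nu}\le n^{2\nu}$ once $I\ge n^2$. This proves all the upper bounds.

For the lower bounds, choose $\beta$ so that $\Lambda n\beta^{1/3}=3I/2$. If $I\le cn$, then $\beta\le\beta_0$, and Theorem 1(b) gives

$$T_n(I)\ge\big(1-3\varepsilon-C/I\big)\frac{c_*n^3}{p^4I^2}.$$

This completes (6) in both theorems. Together with monotonicity in $I$ and the bound $T_n(I)\ge n-1$, which comes from a path, it also gives $T_n(I)\ge c\,(n^3/(1+I)^2+n)$ for all $I$.

Finally let $p\le p_c$. Sending $\beta\to\infty$ in Theorem 1(c) gives $T_n(I)\ge cn^{2\theta}$. When $1+I\le cn^{2\theta}$, the choice $\beta=C(1+I)^{1/\theta}/n^2$ gives $T_n(I)\ge cn^2(1+I)^{1-1/\theta}$. For larger $I$ this term is $O(n^{2\theta})$. ∎

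## 4 Extremal examples

Each example is verified with the lemma of Section 2.2. To reach exactly $n$ vertices, we attach any unused ones as leaves at the goal and set $f=0$ on them.

### *4.1 Necklaces*

We prove Theorem 1(b). Fix $q>p^2$, and let $\gamma\approx2.576$ attain the maximum that defines $\kappa$. Put

$$\lambda=q\beta,\qquad \ell=\big\lceil(\sinh^2(\gamma/2)/\lambda)^{1/3}\big\rceil,\qquad a=2\ell,\qquad m=\big\lfloor (n-1)/(3\ell)\big\rfloor .$$

Take a path $s=v_0,\dots,v_{m\ell}=g$. For each $0\le i<m$, add $a$ new vertices that form a clique together with $v_{i\ell}$.

Define $Z(v_{i\ell})=z_i=\cosh(i\gamma)$, and interpolate linearly along the path. On the new vertices of the $i$-th clique set $Z=z_i/(1+\lambda a)$. We claim that for small $\beta$,

$$\sum_{u\sim v}\big(Z(u)-Z(v)\big)\le\lambda d_vZ(v)\qquad(v\ne g). \tag{9}$$

The left side vanishes at path vertices between cliques, and equality holds at the new vertices. At $v_{i\ell}$, the path edges contribute at most $4\sinh^2(\gamma/2)z_i/\ell\le\lambda a^2z_i$, and the clique edges contribute $-\lambda a^2z_i/(1+\lambda a)$. The total is at most $\lambda^2a^3z_i$. This is at most $\lambda az_i$ for small $\beta$, because $\lambda a^2\to0$.

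Let $f=q^{-1}\log(Z(g)/Z)$ and $X=x-\langle x\rangle$. By (9) we have $\langle e^{qx}\rangle\le1+\lambda$, so

$$\langle x\rangle+q^{-1}\log\langle e^{qX}\rangle\le\beta .$$

All drops of $f$ are $O(1/\ell+\lambda a)$, and so tend to zero uniformly as $\beta\to0$. Consequently $\log\langle e^{bX}\rangle=(1+o(1))b^2\langle X^2\rangle/2$ for $b=p$ and $b=q$. Since $p^2<q$, it follows that $\mathcal H_v(f)\le\beta$ for small $\beta$. The lemma gives

$$F_n(\beta)\ge\frac{m\gamma-\log2}{q}\ge(1-o(1))\Big(\frac{4\kappa}{27q^2}\Big)^{1/3}n\beta^{1/3}-C,$$

where the first inequality is trivial if $m=0$. Taking $q$ close to $p^2$ proves (b). ∎

At the value of $\beta$ used for a budget $I$, the necklace has about $3p^2I/(2\gamma)\approx0.58\,p^2I$ cliques. They hold two thirds of the vertices.

### *4.2 Funnels*

We prove Theorem 1(c). Let $R$ attain the maximum in (5). Take layers of sizes $n_0=n_1=1$ and $n_{j+1}=\lceil Rn_{j-1}\rceil$, and join consecutive layers completely. Layer $0$ is the goal. Use as many layers $0,\dots,m$ as $n$ vertices allow, so that $R^m\asymp n^2$.

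Set $f=x_1+\dots+x_j$ on layer $j$, where

$$x_m=\beta,\qquad x_j=x_{j+1}\max\Big\{\frac{R}{1+C_0x_{j+1}},\,R^\theta\Big\},\qquad C_0=\frac{(1+R)^3}{8}.$$

On layer $m$ we have $\mathcal H_v(f)=\beta$. On layer $1\le j<m$, the drop equals $x_j$ with probability at most $1/(1+R)$, and equals $-x_{j+1}$ otherwise. As $\mathcal H_v$ increases with this probability, we may assume that it is exactly $1/(1+R)$.

If the first term attains the maximum, then $\langle x\rangle=-(1+R)^2x_jx_{j+1}/8$. Hoeffding's lemma and $x_{j+1}\le x_j\le Rx_{j+1}$ give

$$\mathcal H_v(f)\le\langle x\rangle+(x_j+x_{j+1})^2/8\le0 .$$

If the second term attains it, then by (5),

$$\mathcal H_v(f)\le px_j+(1-p)\langle x\rangle=\frac{(1+pR)x_j-(1-p)Rx_{j+1}}{1+R}=0.$$

Hence $F_n(\beta)\ge x_1\ge\beta R^{\theta(m-1)}\ge c\beta n^{2\theta}$.

Now let $n^{-2}\le\beta\le1$. The $x_j$ grow geometrically as $j$ decreases, so the product of $1+C_0x_j$ over those $x_j\le1$ is bounded. If all $x_j\le1$, this gives $x_1\ge c\beta R^m\ge c(\beta n^2)^\theta$. Otherwise let $i$ be the largest index with $x_i>1$. Then $x_i\ge\max\{1,c\beta R^{m-i}\}\ge(c\beta R^{m-i})^\theta$, and again $x_1\ge R^{\theta(i-1)}x_i\ge c(\beta n^2)^\theta$. ∎

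### *4.3 Grid worlds*

Both families offer many actions at some vertices. When degrees are bounded, as in a grid world, the law is different and there is no threshold.

**Proposition.** *Fix $\Delta\ge2$ and any $p\in(0,1]$. Over mazes of maximum degree at most $\Delta$, the worst value of $T(s;I)$ is of order $n^2/(1+I)+n$.*

*Proof.* Eq. (15) in the appendix gives $F\le C(n\sqrt\beta+n\beta)$. The upper bound follows from (1), (2) and (7).

For the lower bound, take a path with the goal at one end, and let $n^{-2}\le\beta\le1$. Let $f$ drop by $\min\{j\beta,\sqrt\beta\}$ along the $j$-th edge from the other end. At that end $\mathcal H_v(f)=\beta$. At interior vertices $\langle x\rangle\le\beta/2$, and Hoeffding's lemma gives $\mathcal H_v(f)\le\beta$. So $F\ge cn\sqrt\beta$ at the far end. For $1+I\le cn$, take $\beta=C(1+I)^2/n^2$ in (2). For larger $I$, use $T\ge n-1$. ∎

## 5 Early arrival of a random walk

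When $p=1$, Eq. (3) is linear in $e^{-F}$, and its solution is $e^{-F(s;\beta)}=\mathbb E_s[e^{-\beta\tau}]$ for the simple random walk. Our bounds therefore extend the extremal problem of [6] from the mean hitting time to its Laplace transform and lower tail.

**Theorem 4.** *Consider the simple random walk, and take minima over all connected simple graphs on $n$ vertices and all pairs $s,g$. If $\beta\to0$ and $\beta n^3\to\infty$, then*

$$\min\ \log\mathbb E_s[e^{-\beta\tau}]=-\big((4\kappa/27)^{1/3}+o(1)\big)\,n\beta^{1/3}.$$

*There are also absolute constants $c,C>0$ such that, for $Cn\le t\le n^3$,*

$$e^{-C\sqrt{n^3/t}}\ \le\ \min\ \Pr\nolimits_s(\tau\le t)\ \le\ Ce^{-c\sqrt{n^3/t}} .$$

*Proof.* The first statement is Theorem 1 with $p=1$ and $\nu=\frac12$.

By Theorem 2, every maze has a policy with $T_\pi(s)\le t/2$ and $I_\pi(s)\le C\sqrt{n^3/t}$. Under this policy, $\tau\le t$ with probability at least $\frac12$. The control information is the relative entropy between the trajectory laws of $\pi$ and of the random walk. Data processing thus gives $I_\pi(s)\ge-\frac12\log\Pr_s(\tau\le t)-\log2$, which is the lower bound.

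For the upper bound, apply $\Pr_s(\tau\le t)\le e^{\beta t-F(s;\beta)}$ to a necklace, with $\beta$ a small constant multiple of $(n/t)^{3/2}$. ∎

## 6 Discussion

In a maze with two-way passages, control information has a guaranteed return. For $p>p_c$, a budget of $\varepsilon n$ nats brings the travel time down to $O(n/\varepsilon^2)$ in every maze.

The two extremal families limit this return for different reasons. A necklace makes the controller divide its budget among many traps. In a funnel, the ignored commands push the agent away from the goal faster than the obeyed ones bring it back, so the same instructions must be paid for repeatedly. The value $p_c$ is where the second obstacle becomes the more expensive one per vertex.

We have not determined the leading constant for fixed $I>0$ or for $I$ proportional to $n$. For $p\le p_c$, the second and third regimes are determined only up to a factor $n^{o(1)}$.

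# Appendix

## *Proof of Theorem 1(a)*

We extract two local inequalities from Bellman's equation and sum them over level sets of $F$. This reduces the maze to a one-dimensional recursion, for which we prove a sharp bound. Summing over level sets is a classical device for elliptic equations [11]. Power-type potentials were applied to biased walks, on the tree of trajectories, in [8].

Write $\zeta(y)=e^y-1-y$. Given $q,\eta\in(0,1]$, we extend a function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ to the whole line by

$$\Phi(-x)=-e^{-q\min\{x,\eta\}}\Phi(x)\qquad(x\ge0). \tag{10}$$

We call $q$ the *rate* of the extension. In the next two propositions, averages refer to the drops of $F$ at an arbitrary vertex $v\ne g$.

**Proposition 5.** *Let $0<q<p^2$, and let $\eta$ be small enough in terms of $p$ and $q$. Extend $\Phi_1(x)=x(1+\frac q2\min\{x,\eta\})$ at rate $q$. Then $\langle\Phi_1(x)\rangle\le(1+\eta)\beta$ for every $\beta>0$.*

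*Proof.* Put $\omega(y)=|y|\min\{|y|,\eta\}$, $X=x-\langle x\rangle$ and $K=\log\langle e^{pX}\rangle\ge0$. By (3), $\langle x\rangle=\beta-K$. We first show that

$$\tfrac q2\langle\omega(X)\rangle\le(1-\eta)K. \tag{11}$$

Taylor's formula for $|X|\le\eta$, and convexity beyond that range, give $\zeta(pX)\ge\frac{p^2}2e^{-\eta}\omega(X)$. Hence $\frac{p^2}2\langle\omega(X)\rangle\le e^\eta(e^K-1)$. For small $\eta$, this proves (11) when $K\le\sqrt\eta$. When $K>\sqrt\eta$, Jensen's inequality gives

$$\langle\omega(X)\rangle\le2\eta\langle X_+\rangle\le\frac{2\eta}p\log(1+e^K)\le\frac{4\sqrt\eta}{p}K,$$

and (11) holds again for small $\eta$.

The function $\omega$ is $2\eta$-Lipschitz, and $|\langle x\rangle|\le\beta+K$. Therefore

$$\big\langle x+\tfrac q2\omega(x)\big\rangle\le\beta-K+(1-\eta)K+\eta(\beta+K)=(1+\eta)\beta .$$

Finally, $\Phi_1(x)\le x+\frac q2\omega(x)$ for all real $x$, because $1-\frac y2\le e^{-y}(1+\frac y2)$ for $y\ge0$. ∎

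The next inequality controls large drops. It is the only place where admissibility is used.

**Proposition 6.** *Let $\nu$ be admissible and $r=1/\nu$. There are $q'\in(0,1]$, constants $c,C$, and a function $\Phi_2$ with $\Phi_2(0)=0$ and $\Phi_2(x)\ge cx^r$ for $x\ge0$, such that the following holds. For all $\beta,\eta\in(0,1]$, the extension of $\Phi_2$ at rate $q'$ satisfies $\langle\Phi_2(x)\rangle\le C\beta$.*

*Proof.* Substituting $R=(M/x)^r$ in (4), we find $k\in(0,1)$ with

$$(1-p)xM^{r-1}\le k\,(x^r+pM^r)\qquad(x,M\ge0). \tag{12}$$

Choose $B$ so large that $(1-k)pB\ge2$, that $1-1/B\ge k^{1/4}$, and that $\zeta(p(1-k^{1/4})x)\ge x^2$ for $x\ge B$. Set

$$\Phi_2(x)=\max\{B^{r-1}x,\ \sqrt k\,x^r\},\qquad q'=\min\{p^2/3,\ \tfrac12\log(1/k)\}.$$

At the given vertex, let $M=p^{-1}\log\langle e^{px}\rangle$. By (3), $pM+(1-p)\langle x\rangle=\beta$. Since $M\ge\langle x\rangle$, we have $M>0$. Define

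$$\chi(x)=x+\zeta(p(x-M)),\qquad \Psi(x)=\max\{M,B\}^{r-1}(\chi(x)-\beta)+B^{r-1}\beta .$$

Then $\langle\chi\rangle=\beta$ and $\langle\Psi\rangle=B^{r-1}\beta$. It suffices to show that $\Psi\ge\Phi_2$ pointwise. We use $\chi(x)\ge x$ and $\chi(x)\ge pM+(1-p)x-1$, both valid for all real $x$. Fix $x\ge0$.

*The value at $x$.* We have $\Psi(x)\ge B^{r-1}\chi(x)\ge B^{r-1}x$. Indeed, the first inequality is an equality if $M\le B$, and it follows from $\chi(x)\ge pB-1\ge\beta$ if $M>B$. It remains to show $\Psi(x)\ge\sqrt k\,x^r$. There are three cases.

- If $x\le B$, then $B^{r-1}x\ge x^r$.
- If $x>B$ and $M\ge k^{1/4}x$, then $\Psi(x)\ge(k^{1/4}x)^{r-1}(x-1)\ge\sqrt k\,x^r$, because $r\le2$.
- If $x>B$ and $M<k^{1/4}x$, then $\Psi(x)\ge\chi(x)\ge x^2\ge x^r$.

*The value at $-x$.* Suppose first that $M\le B$. From $M>0$ and $\zeta(-y)\ge\frac13y\min\{y,1\}$ for $y\geq 0$, we get

$$\Psi(-x)\ge B^{r-1}\big(-x+\zeta(-px)\big)\ge-B^{r-1}x\,e^{-q'\min\{x,1\}}\ge\Phi_2(-x).$$

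If $M>B$, then (12) and $(1-k)pM\ge2$ give

$$\Psi(-x)\ge M^{r-1}\big(pM-(1-p)x-2\big)\ge-kx^r\ge-e^{-q'}\Phi_2(x)\ge\Phi_2(-x).\qquad∎$$

We now introduce a coordinate in which every edge is short. Let $s$ maximize $F$, fix a shortest path from $s$ to $g$, and let $D$ be its length. Give each vertex the height $h_v=F(s)-F(v)$.

For $0\le h<F(s)$, let $L(h)$ be the largest value of $h_u-h_v$ over edges with $h_v\le h<h_u$. By connectivity, $L$ is a positive step function. Put

$$\sigma(h)=\int_0^h\min\{1,\eta/L(h')\}\,dh',\qquad \sigma_v=\sigma(h_v),\qquad S=\sigma_g .$$

Every edge satisfies $|\sigma_u-\sigma_v|\le\min\{|h_u-h_v|,\eta\}$. From now on we regard $L$ as a function of $t=\sigma(h)\in[0,S)$. Then

$$F(s)\le S+\frac1\eta\int_0^SL\,dt,\qquad\int_0^S\frac{dt}L\le D. \tag{13}$$

The first bound holds because $dh=\max\{1,L/\eta\}\,dt$. For the second, note that $dt\le dh$. The ascending edges of the shortest path cover all heights, and each contributes at most $1$ to $\int dh/L$.

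**Proposition 7.** *Suppose that $\Phi$, extended at rate $q$, satisfies $\langle\Phi(x)\rangle\le\alpha$ at every $v\ne g$. Then, for $0\le t<S$,*

$$\Phi(L(t))\le\alpha e^\eta\sum_{v:\,\sigma_v\le t}d_v\,e^{-q(t-\sigma_v)}. \tag{14}$$

*Proof.* Multiply the inequality at $v$ by $d_ve^{q\sigma_v}$ and sum over $\{v:\sigma_v\le t\}$, a set that excludes $g$. An edge inside this set, with $x=h_u-h_v\ge0$, contributes

$$\Phi(x)\big(e^{q\sigma_v}-e^{q\sigma_u-q\min\{x,\eta\}}\big)\ge0 .$$

An edge leaving the set contributes at least $e^{q(t-\eta)}\Phi(x)\ge0$, and one such edge has $x=L(t)$. ∎

For $\Phi_1$, integrating (14) gives $\int_0^S L\,dt\le C\beta\sum_vd_v$. By Cauchy–Schwarz and (13), $S^2\le D\int_0^S L\,dt$. Fixing $q=p^2/2$ and a suitable $\eta$, we obtain the bound used in Section 4.3:

$$F(s)\le C\Big(\beta D\sum_vd_v\Big)^{1/2}+C\beta\sum_vd_v\qquad(\beta>0). \tag{15}$$

For general mazes we treat the two terms of (13) separately.

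**Proposition 8.** *For admissible $\nu$ and $\beta\le1$, we have $\int_0^SL\,dt\le C(\beta n^2)^\nu$.*

*Proof.* For integers $j\ge0$, let $N_j$ count the vertices with $\sigma_v\in[j-1,j+2)$. Edges have length at most $1$ in the coordinate $\sigma$, and the graph is simple. So the degrees of the vertices with $\sigma_v\in[j,j+1)$ sum to at most $N_j^2$.

Propositions 6 and 7, and subadditivity of $y\mapsto y^\nu$, give

$$L(t)\le C\beta^\nu\sum_{0\le j\le t}N_j^{2\nu}e^{-\nu q'(t-j)} .$$

Integrate in $t$. Since $2\nu\ge1$, we have $\sum_jN_j^{2\nu}\le(3n)^{2\nu}$. ∎

The constant $\kappa$ enters through the following inequality.

**Proposition 9.** *Let $a_i,\ell_i>0$ for $1\le i\le m$, and let $z_1>0$ and $J_0=0$. Define $J_i=J_{i-1}+a_i^2z_i$ and $z_{i+1}=z_i+\ell_iJ_i$. Then*

$$\Big(\log\frac{z_{m+1}}{z_1}\Big)^3\le\kappa\Big(\sum_ia_i\Big)^2\sum_i\ell_i .$$

*Proof.* The recursion maps $(z_1,J_0)$ to $(z_{m+1},J_m)$ by a $2\times2$ matrix with positive entries. The ratio $z_{m+1}/z_1$ is a diagonal entry of this matrix, so it is at most the Perron eigenvalue $\mu$.

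Restart the recursion from a positive Perron eigenvector. Put $y_i=J_{i-1}/z_i$ and $y_i'=J_i/z_i$. Then

$$y_i'=y_i+a_i^2,\qquad 1/y_{i+1}=1/y_i'+\ell_i,\qquad y_{m+1}=y_1 .$$

Let $\gamma_i=\log(y_i'/y_i)$ and $w_i=1/y_i-1/y_i'$. Telescoping gives $\sum\gamma_i=\log\mu$ and $\sum w_i=\sum\ell_i$. Also,

$$a_i^2w_i=\frac{(y_i'-y_i)^2}{y_iy_i'}=4\sinh^2(\gamma_i/2)\ge\gamma_i^3/\kappa .$$

Thus $\log\mu\le\kappa^{1/3}\sum a_i^{2/3}w_i^{1/3}$, and Hölder's inequality finishes the proof. ∎

**Proposition 10.** *Take $q$ and $\eta<\frac14$ as in Proposition 5, and put $\delta=\sqrt\eta$. There is $\beta_0>0$, depending only on $q$ and $\eta$, such that for $\beta\le\beta_0$,*

$$S\le1+e^{4\delta}\Big(\frac{4\kappa}{27q^2}\Big)^{1/3}n\beta^{1/3}.$$

*Proof.* We may assume that $S>2\delta$. Consider the grid $t_i=t_0+i\delta$. By averaging over $t_0\in[0,\delta)$, we can arrange that at most $2\delta n$ vertices have $\sigma_v$ within $\eta$ of a grid point. Let $m\ge1$ be the largest index with $t_m<S$, so that $S\le m\delta+1$.

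Define cells $U_1=\{v:\sigma_v\le t_1\}$ and $U_i=\{v:t_{i-1}<\sigma_v\le t_i\}$ for $2\le i\le m$. Let $b_i$ count the vertices of the shortest path that lie in $U_i$. Let $o_i$ count the vertices off the path that lie in $U_i$ or are adjacent to it. Since $2\eta<\delta$, a vertex is counted in at most two of the $o_i$, and in two only if it is within $\eta$ of a grid point. Hence $\sum o_i\le n-D+2\delta n$.

A vertex off a shortest path has at most three neighbors on it, and a vertex on it has at most two. Therefore

$$\sum_{v\in U_i}d_v\le o_i^2+6o_i+2b_i\le a_i^2,\qquad\text{where } a_i=o_i+3+\sqrt{2b_i}.$$

By Cauchy–Schwarz,

$$A:=\sum_ia_i\le n-D+2\delta n+3m+\sqrt{2nm}. \tag{16}$$

Set $z_i=e^{qt_i}$, $J_i=\sum_{1\le j\le i}a_j^2z_j$ and $\ell_i=(z_{i+1}-z_i)/J_i$. For $t\in(t_{i-1},t_i]$, Propositions 5 and 7 give $L(t)\le e^{2\eta}\beta J_i/z_{i-1}$. Since $z_{i+1}-z_i\le q\delta e^{2\delta}z_{i-1}$, we obtain

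$$\ell_i\le e^{3\delta}q\beta\int_{t_{i-1}}^{t_i}\frac{dt}L .$$

By (13), $\sum\ell_i\le e^{3\delta}q\beta D$. As $\log(z_{m+1}/z_1)=qm\delta$, Proposition 9 yields

$$(m\delta)^3\le e^{3\delta}\kappa q^{-2}\beta A^2D. \tag{17}$$

We use (17) twice. First, $A\le4(n+m)$ and $D\le n$ give $(m/n)^3\le C\beta(1+m/n)^2$. So $m/n\to0$ as $\beta\to0$, uniformly over all mazes. For $\beta\le\beta_0$, Eq. (16) then gives $A+D\le(1+3\delta)n$. By the inequality of arithmetic and geometric means, $A^2D\le\frac4{27}(1+3\delta)^3n^3$. Substituting this into (17) proves the claim. ∎

To conclude, choose $q$ close to $p^2$ and then $\eta$ small, so that $e^{4\delta}(p^2/q)^{2/3}\le1+\varepsilon$, and take $\beta_0\le1$. Inserting Propositions 8 and 10 into (13) proves Theorem 1(a). ∎
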